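# The cost of overestimation in risk-aware Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast two-loop $Q$-learning can converge in finite Markov decision processes with a nested spectral risk measure of bounded spectrum. We study the outer update of Huang and Haskell with an arbitrary inner loop, a generative model, and any deterministic schedule of learning rates and batch sizes shared by all state-action pairs. Let $H=1/(1-\gamma)\ge1000$, and fix a risk measure other than the expectation. In the worst case over models and initial tables, a small expected sup-norm error $\epsilon$ takes $\tilde\Theta(\kappa H^4/\epsilon^2)$ outer-loop samples per pair, where $\kappa$ is an explicit function of the risk measure and $H$. The exponent of $H$ can be any number in $[4,5]$, and it is $5$ for conditional value-at-risk (CVaR). Solving the empirical model saves a factor $H$, up to logarithms. The lower bound is a bound on the bias. It holds with a single action and survives averaging of the iterates. For CVaR with synchronous updates and polynomial learning rates, both terms of Huang and Haskell's iteration bound are necessary up to logarithms.

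*Keywords:* Risk-aware $Q$-learning; Spectral risk measure; Lower bound; Overestimation; Sample complexity.

## 1 Introduction

A risk measure is nonlinear in the transition law, so one observed transition does not directly give an unbiased Bellman target. Huang and Haskell [8] address this with their algorithm RaQL. Its inner loop adjusts the auxiliary variables in a variational formula for the risk. Its outer loop evaluates the formula at a sampled state and takes a $Q$-learning step. One purpose of the inner loop is to remove the overestimation caused by poor risk estimates.

For the learning rate $n^{-k}$ with $k\in(1/2,1)$, they state a bound on the number of outer iterations. If their contraction parameter $\beta_T$ has its most favorable order $1-\gamma$, this bound depends on $H=1/(1-\gamma)$ and the accuracy $\epsilon$ as
$$\tilde O\Big((H^4/\epsilon^2)^{1/k}+H^{1/(1-k)}\Big).\tag{1.1}$$
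The best choice of $k$ gives the power $H^5$. Risk-neutral $Q$-learning had a bound of the same form [5], which was later improved to $H^4$ [11].

We show that no such improvement exists for CVaR under generative sampling, however good the inner loop is. The reason is a second source of overestimation. A risk measure puts extra weight on whichever next state currently looks worst, so it turns zero-mean noise in the table into an upward drift. We compute the cost of this effect for every spectral risk measure with bounded spectrum.

### 1.1 Literature review

#### 1.1.1 Risk measures

Spectral risk measures [1] are the mixtures of CVaR [10]. The formula of Rockafellar and Uryasev [13] writes each of them as a minimum of expectations. CVaR and its finite mixtures are among the main examples in [8].

#### 1.1.2 Risk-aware MDPs

Dynamic programming for Markov decision processes (MDPs) with nested risk measures is developed in [14]. For CVaR at a fixed level, Deng, Khan and Zou [4] show that the minimax sample complexity has horizon exponent $4$. Mortensen and Talebi [12] give upper and lower bounds for optimized certainty equivalents. These lower bounds are information-theoretic, so they do not separate $Q$-learning from model-based methods. From this line of work we take the idea of placing a transition probability next to the CVaR level.

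#### 1.1.3 Stochastic approximation and Q-learning

The closest earlier result is that of Li, Cai, Chen, Wei and Chi [11]. They prove that risk-neutral $Q$-learning has complexity $\tilde\Theta(H^4/\epsilon^2)$, against the minimax rate $H^3/\epsilon^2$ [2]. Their lower bound covers constant and rescaled linear learning rates. It uses the maximum of two noisy entries with equal true values, the effect described in [7], and we use such a pair too. A bias of order the square root of a constant step size is known for nonsmooth stochastic approximation [16]. Our argument is a discrete form of Tanaka's formula, which lets us treat arbitrary schedules and inner loops.

Our upper bound combines the sandwich argument of [5, 15] with the total variance idea of [2]. Variance-calibrated comparison functions are used for risk-neutral $Q$-learning in [3], and robust $Q$-learning is analyzed in [9].

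### 1.2 Contributions

All results assume a generative model and a spectral risk measure with bounded spectrum. The lower bounds assume $H\ge1000$, a deterministic schedule shared by all pairs, and a worst-case initial table.

1. **A lower bound for every inner loop.** Consider CVaR with tail mass $\tau\le1/2$ and $\epsilon$ below a constant multiple of $H$. On an MDP with ten states and one action, the outer loop needs $\Omega(H^5/(\tau\epsilon^2))$ samples per state. The inner loop may know the model, and its samples are not counted.
2. **Sharpness of (1.1).** On the same MDP, with synchronous updates and fixed $\tau$, both terms of (1.1) are necessary up to logarithms.
3. **The rate for each risk measure.** For each fixed measure other than the expectation and small $\epsilon$, the complexity is $\tilde\Theta(\kappa H^4/\epsilon^2)$, with $\kappa$ given in (3.1). The empirical model needs only $\tilde O(\kappa H^3/\epsilon^2)$ samples per pair.

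Section 2 fixes the setting, and Section 3 defines $\kappa$. Section 4 describes the algorithms and states the results. Section 5 and the Appendix give the proofs.

## 2 Preliminaries

The letters $c_0$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the sup norm and $\operatorname{osc}v=\max v-\min v$.

| Notation | Meaning |
|---|---|
| $H$ | Horizon $1/(1-\gamma)$ |
| $g,\ K,\ \delta$ | Distortion, its Lipschitz constant, and $g(1/2)-1/2$ |
| $\kappa$ | Noise index |
| $\theta_n,\ m_n,\ \pi_n$ | Learning rate, batch size, selection probability |
| $N,\ M$ | Outer iterations, expected outer-loop samples per pair |

### 2.1 Risk measures

A *distortion* is a concave, nondecreasing, Lipschitz function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We write $g'$ for its left derivative and put $g'(0)=K$. For a law $P$ on a finite set $\mathbb S$ and $v\in\mathbb R^{\mathbb S}$, the spectral risk is
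$$\rho_P(v)=\min v+\int_{\min v}^{\max v}g\big(P(v>x)\big)\,dx .$$
It is monotone and translation invariant. Since $g(p)\ge p$, we have $\rho_P(v)\ge\mathbb E_Pv$. The number $\delta=g(1/2)-1/2$ lies in $[0,1/2]$ and vanishes only for the expectation.

CVaR with tail mass $\tau$ has distortion $\min\{p/\tau,1\}$. Every distortion is a mixture of these under some probability measure $\nu$ on $(0,1]$, and
$$\rho_P(v)=\min_y\mathbb E_{s'\sim P}\,G(v(s'),y),\qquad G(x,y)=\int\Big[y_\tau+\frac{(x-y_\tau)_+}{\tau}\Big]\nu(d\tau).\tag{2.1}$$

### 2.2 Risk-aware MDPs

An MDP has finite state and action sets $\mathbb S$ and $\mathbb A$, a transition law $P$, costs $c(s,a)\in[0,1]$, and a discount factor $\gamma\in[1/2,1)$. Define
$$(\mathcal TQ)(s,a)=c(s,a)+\gamma\,\rho_{P(\cdot|s,a)}\Big(\min_{a'}Q(\cdot,a')\Big).$$
This operator is monotone, and $\mathcal T(Q+r)=\mathcal TQ+\gamma r$ for constants $r$. It is therefore a contraction. Its fixed point $Q^*$ has entries in $[0,H]$, and we set $v^*=\min_aQ^*(\cdot,a)$.

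## 3 The noise index

For $t\in(0,1)$, define
$$q(t)=g(t)(1-g(t))+\frac1H,\qquad I(t)=\frac{t(1-t)g'(t)^2}{q(t)},\qquad \kappa=\sup_{0<t<1}I(t).\tag{3.1}$$
For a Bernoulli outcome with parameter $t$, the numerator of $I(t)$ is the variance of the sampled target. The term $g(t)(1-g(t))$ is the variance of the outcome under the distorted law. The Bellman equation controls only the second variance.

We always have
$$1/10\le\kappa\le KH.$$
The upper bound follows from $tg'(t)\le1$. For the lower bound, $q\le1$ gives $1=\int_0^1g'\le\sqrt\kappa\int_0^1(t(1-t))^{-1/2}dt=\pi\sqrt\kappa$.

**Example 3.1 (CVaR).** For tail mass $\tau\le1/2$, we have $\delta=1/2$ and $I(\tau)=H(1-\tau)/\tau$. Hence $H/(2\tau)\le\kappa\le H/\tau$.

**Example 3.2 (Finite mixtures).** Suppose $\nu$ has finite support. If $\nu(\{1\})=a>0$, then $g(t)(1-g(t))\ge at(1-t)$, so $\kappa\le K^2/a$. Otherwise the largest atom $\tau<1$ has $g(\tau)=1$ and $g'(\tau)>0$, so $\kappa$ has order $H$.

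**Example 3.3 (Intermediate growth).** Let $g(t)=1-(1-2t)_+^a$ with $1\le a\le2$. Then $I$ is bounded on $(0,1/4]$ and vanishes beyond $1/2$. In between it has order $u^{2a-2}/(u^a+1/H)$, where $u=1-2t$. Hence $\kappa$ has order $H^{2/a-1}$.

## 4 Risk-aware Q-learning algorithms

### 4.1 Algorithm description

**Definition 4.1.** A function $\phi:\mathbb S\to\mathbb R$ is an *admissible target* for $v$ if $\mathbb E_{P'}\phi\ge\rho_{P'}(v)$ for every law $P'$ on $\mathbb S$.

Every choice of $y$ in (2.1) gives an admissible target $\phi=G(v(\cdot),y)$. The same is true for any other formula that writes $\rho$ as a minimum of expectations.

Taking each $y_\tau$ to be the lower $(1-\tau)$-quantile of $v$ under $P$ gives the *exact target*
$$\phi(s')=\rho_P(v)+\int_{\min v}^{\max v}g'(p(x))\big(\mathbf 1\{v(s')>x\}-p(x)\big)\,dx,\qquad p(x)=P(v>x).\tag{4.1}$$
Its mean under $P$ is $\rho_P(v)$. Its admissibility also follows directly from the tangent inequality for $g$.

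A *schedule* is a deterministic sequence of learning rates $\theta_n\in(0,1]$, integers $m_n\ge1$, and probabilities $\pi_n\in(0,1]$.

**Algorithm 1.** Start from a deterministic table $Q_0$, and write $v_n=\min_aQ_n(\cdot,a)$. For $n=1,\dots,N$:

- **Step 1.** Independently of the past, select a set of pairs that contains each pair with probability $\pi_n$.
- **Step 2 (inner loop).** For each selected pair, choose an admissible target $\phi$ for $v_{n-1}$. The rule may be random and may use the history and the true model. We require only that its values be integrable.
- **Step 3.** Independently for each selected pair, draw fresh independent states $s'_1,\dots,s'_{m_n}$ from $P(\cdot|s,a)$ and set
$$Q_n(s,a)=(1-\theta_n)Q_{n-1}(s,a)+\theta_n\Big(c(s,a)+\frac\gamma{m_n}\sum_{i=1}^{m_n}\phi(s'_i)\Big).$$
Leave the other entries unchanged.

We charge only for Step 3, which uses $M=\sum_{n\le N}\pi_nm_n$ samples per pair in expectation. The algorithm is *synchronous* if every $\pi_n=1$. Updating one uniformly drawn pair at a time is also allowed.

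The outer update of RaQL is Step 3 with $m_n=1$, whatever the length and step sizes of its inner loop. The sampling differs, because RaQL follows a trajectory and indexes its learning rates by visit counts. In the synchronous case the visit count and the iteration count agree.

### 4.2 Main results

In the first two theorems, $\bar Q$ is any convex combination of $Q_0,\dots,Q_N$ with deterministic weights, for example $Q_N$ itself. We bound
$$\operatorname{bias}(\bar Q)=\max_{s,a}\mathbb E\big[\bar Q(s,a)-Q^*(s,a)\big],$$
which is at most $\mathbb E\|\bar Q-Q^*\|$.

**Theorem 4.2 (Lower bound).** *Let $H\ge1000$ and let $g$ be a distortion with $\delta>0$. There is an MDP with one action and $O(H)$ states such that, for every schedule, every inner loop and every initial table $Q_0\ge H$,*
$$\operatorname{bias}(\bar Q)\ \ge\ c_0\,\delta\,\min\Big\{H^2\sqrt{\frac\kappa M},\ \frac{\sqrt H}K\Big\}.$$

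**Theorem 4.3 (CVaR).** *Let $H\ge1000$ and let $\rho$ be CVaR with tail mass $\tau\le1/2$. There is an MDP with one action and ten states on which the following hold for every inner loop and every $Q_0\ge H$.*

*(i) For every schedule, $\operatorname{bias}(\bar Q)\ge c_0\min\{H^{5/2}/\sqrt{\tau M},\ H\}$.*

*(ii) Let $\pi_n=m_n=1$ and $\theta_n=n^{-k}$ with $0<k<1$. If $\operatorname{bias}(Q_N)\le\epsilon\le c_0H$, then*
$$N\ \ge\ \max\Big\{\Big(\frac{c_0H^4}{\tau\epsilon^2}\Big)^{1/k},\ \Big(c_0(1-k)H\ln\frac H\epsilon\Big)^{1/(1-k)}\Big\}.$$

**Theorem 4.4 (Matching upper bound).** *Take any MDP, any distortion and any $Q_0$ with entries in $[0,H]$. Put $\iota=\ln(N|\mathbb S||\mathbb A|)$ and suppose $N\ge C(\kappa H^4+K^2H^2)\iota^2$ and $N\ge2$. Run Algorithm 1 with $\pi_n=m_n=1$ and $\theta_n=4H\ln N/N$. Use the exact target when $\|Q_{n-1}\|\le3H$, and the constant target $\max v_{n-1}$ otherwise. Then*
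$$\mathbb E\|Q_N-Q^*\|\le CH^2\sqrt{\kappa\iota^3/N}.$$
*With probability at least $1-1/N$, only exact targets are used.*

**Proposition 4.5 (The empirical model).** *Let $\hat Q$ be the optimal table of the empirical MDP built from $M\ge2$ independent samples per pair. Put $\iota=\ln(M|\mathbb S||\mathbb A|)$. If $M\ge C\kappa H\iota^2$, then $\mathbb E\|\hat Q-Q^*\|\le CH^{3/2}\sqrt{\kappa\iota^2/M}$.*

For fixed $g$ with $\delta>0$, Theorems 4.2 and 4.4 give the complexity $\tilde\Theta(\kappa H^4/\epsilon^2)$ for all $\epsilon$ below a constant that depends only on $g$. By Example 3.2, a finite mixture of CVaRs has horizon exponent $4$ if it includes the mean and $5$ if it does not. Example 3.3 has exponent $3+2/a$, which covers $[4,5]$.

**Remark 4.6 (Other initial tables).** Some condition on $Q_0$ is needed. From $Q_0=0$, an inner loop that knows $Q^*$ can reach it in one step with constant targets.

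In the synchronous case this is the only kind of exception. Put $d_n=H\prod_{i\le n}(1-\theta_i/H)$. Then $Q_n+d_n$ is a run of Algorithm 1 from $Q_0+H$. So Theorems 4.2 and 4.3(i) hold for $Q_N$ from any $Q_0\ge0$, with $d_N$ subtracted from the bound. If $Q_0=0$ and the targets are exact at absorbing states, the absorbing states of our MDP have error at least $d_N/3$. The expected error is then at least a quarter of the stated bound.

## 5 Proofs of main results

### 5.1 Lower bounds

The MDP contains pairs of twin states with equal true values. Any difference between their estimates pushes the table upward. The inner loop can reduce that difference, or the noise that causes it, only by adding an upward bias of its own.

**Step 1: Constructing the MDP.** Fix $t\in(0,1)$ with $g'(t)>0$, and put
$$q=q(t),\qquad \zeta=\tfrac12\min\{1/H,\ t(1-t)g'(t)\}.$$
The slope of $g$ on $[0,t]$ is at least $g'(t)$. So there is $p\in[t/2,t)$ with $g(t)-g(p)=\zeta$. With $\omega=g(p)$,
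$$t-p\le\zeta/g'(t),\qquad p(1-p)\ge t(1-t)/2,\qquad \omega(1-\omega)\le q.\tag{5.1}$$

Let $J=\lfloor H\rfloor$ and $\ell=\lfloor\sqrt{H/q}\rfloor\in[1,J]$. Call an integer $j$ *interior* if $|j|<J$. For such $j$, define
$$j^+=j+\lfloor(1-\omega)\ell\rfloor-2\operatorname{sgn}j,\qquad j^-=j^+-\ell .$$
The *levels* are the integers reachable from $0$ by these moves.

Consider the auxiliary walk that moves from $j$ to $j^+$ with probability $\omega$ and to $j^-$ otherwise. Its step $X$ satisfies
$$|\mathbb EX|\le3,\qquad |X|\le J+3,\qquad \mathbb EX^2\le H+9,\qquad \operatorname{sgn}(j)\,\mathbb EX\le-1\ \text{ if } j\ne0.\tag{5.2}$$
In particular, every level has $|j|\le2J+2$.

Level $j$ has the following states.

| State | Transitions |
|---|---|
| $A_j$ | To $B_j$ or $B'_j$ with probability $1/2$ each if $j$ is interior; absorbing otherwise |
| $B_j,\ B'_j$ (interior $j$ only) | To $A_{j^+}$ with probability $p$, otherwise to $A_{j^-}$ |
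| $R_j$ | Absorbing |
| $U_j$ | To $A_j$ or $R_j$ with probability $1/2$ each |
| $O_j$ | To $U_j$ with probability $1/H$, otherwise to itself |

The twins are $B_j$ and $B'_j$. The last three states serve to turn past fluctuations at $A_j$ into bias at the final iteration.

Let $x_j=H/2+j/16\in[H/3,2H/3]$. Give the twins at level $j$ the cost $x_j/H-\gamma\,\mathbb EX/16$, and give the other states at that level the cost $x_j/H$. All costs lie in $[0,1]$. Substitution in the Bellman equation shows that $v^*=x_j$ on level $j$. Put
$$\Delta=x_{j^+}-x_{j^-}=\ell/16,\qquad L=g'(t)\Delta/16,\qquad \sigma^2=L^2p(1-p).$$
By (5.1),
$$\Delta\ge\sqrt{H/q}/32,\qquad \sigma^2\ge c_0HI(t).\tag{5.3}$$

**Lemma 5.1.** *Let $\Pi$ be the transition matrix of the auxiliary walk restricted to the interior levels. There is a probability vector $\mu$ on these levels with $\mu\Pi\ge(1-2/H)\mu$.*

*Proof.* Let $a=\pi/(2J)$ and $f(j)=\cos(aj)$. This function is positive on the interior levels and nonpositive on the others. Hence
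$$(\Pi f)(j)\ge\cos(aj)\,\mathbb E\cos(aX)-\sin(aj)\,\mathbb E\sin(aX).$$
By (5.2), $|\mathbb E\sin(aX)-a\mathbb EX|\le a^3(J+3)(H+9)/6<a$. Therefore $\sin(aj)\,\mathbb E\sin(aX)\le0$. Also $\mathbb E\cos(aX)\ge1-a^2(H+9)/2\ge1-2/H$.

Thus $\Pi f\ge(1-2/H)f$, and the spectral radius of $\Pi$ is at least $1-2/H$. Take $\mu$ to be a nonnegative left Perron eigenvector. ∎

**Step 2: Accumulating the bias.** There is one action, so $Q_n=v_n$. Write
$$\rho_s=\rho_{P(\cdot|s)},\qquad e_n=v_n-v^*,\qquad z_n=\mathbb Ee_n,\qquad \alpha_n=\pi_n\theta_n.$$
The *excess* of a target $\phi$ at $s$ is $\mathbb E_{P(\cdot|s)}\phi-\rho_s(v_{n-1})$, which is nonnegative. Let $\beta_n(s)$ be its expectation given that $s$ is selected. Selection is independent of the past, so
$$z_n(s)=(1-\alpha_n)z_{n-1}(s)+\alpha_n\gamma\Big(\mathbb E[\rho_s(v_{n-1})-\rho_s(v^*)]+\beta_n(s)\Big).\tag{5.4}$$
Admissibility at a point mass gives $\phi(R_j)\ge v_{n-1}(R_j)$. Hence $e_n(R_j)\ge0$ always.

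For $v=v^*+e$ with $e(R_j)\ge0$, the difference $\rho_s(v)-\rho_s(v^*)$ is at least
$$\begin{array}{ll}
\tfrac12(e(B_j)+e(B'_j))+\delta|e(B_j)-e(B'_j)| & \text{at an interior }A_j,\\[2pt]
\omega\, e(A_{j^+})+(1-\omega)\,e(A_{j^-}) & \text{at }B_j\text{ and }B'_j,\\[2pt]
\tfrac12e(A_j)+\delta|e(A_j)| & \text{at }U_j,\\[2pt]
(1-1/H)\,e(O_j)+e(U_j)/H & \text{at }O_j,\\[2pt]
e(s) & \text{at an absorbing state }s.
\end{array}\tag{5.5}$$
The first line holds because two equally likely values $x,x'$ have risk $(x+x')/2+\delta|x-x'|$. The third follows from the same formula, with $\delta\le1/2$ and $e(R_j)\ge0$. The second is an equality if $v(A_{j^+})\ge v(A_{j^-})$, and otherwise follows from $g(1-p)\ge1-g(p)$. The fourth uses $\rho_P\ge\mathbb E_P$. Since $z_0\ge0$, induction in (5.4) gives $z_n\ge0$ for all $n$.

Let $S_j$ be the set of states at levels $j$, $j^+$ and $j^-$. It has at most $18$ elements. We will bound from below the linear functional
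$$\mathcal E=\sum_j\mu_j\sum_{s\in S_j}z_N(s)\ \le\ 18\max_sz_N(s).$$
For interior $j$, define
$$D_n^j=e_n(B_j)-e_n(B'_j),\qquad \Gamma_n^j=\mathbb E|D_{n-1}^j|+\beta_n(B_j)+\beta_n(B'_j),$$
$$r_n^j=\mathbb P\big(v_{n-1}(A_{j^+})-v_{n-1}(A_{j^-})<\Delta/2\big).$$
For a sequence $f$, write
$$\langle f\rangle=\sum_{n=1}^N\alpha_nf_n\prod_{i=n+1}^N(1-3\alpha_i/H).$$
Unrolling a scalar recursion gives
$$y_0\ge0\ \text{ and }\ y_n\ge(1-3\alpha_n/H)\,y_{n-1}+\alpha_nf_n\ \text{ for all } n\quad\Longrightarrow\quad y_N\ge\langle f\rangle.\tag{5.6}$$

**Lemma 5.2.** *The following hold.*

*(a) $\sum_j\mu_j\langle\Gamma^j\rangle\le\mathcal E/(\gamma\delta)$.*

*(b) $\sum_j\mu_j\langle r^j\rangle\le2H\mathcal E/(\gamma\delta\Delta)$.*

*(c) $z_N(R_j)\ge\frac H3\prod_{n\le N}(1-\alpha_n/H)$ for every level $j$. If $\mathcal E\le H/6$, then $\langle1\rangle\ge H/6$.*

*Proof.* For (a), take
$$y_n=\sum_j\mu_j\big[z_n(A_j)+\tfrac12z_n(B_j)+\tfrac12z_n(B'_j)\big].$$
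By (5.4), (5.5), Lemma 5.1 and $\delta\le1/2$,
$$y_n\ge\big(1-\alpha_n+\alpha_n\gamma(1-2/H)\big)y_{n-1}+\alpha_n\gamma\delta\sum_j\mu_j\Gamma_n^j .$$
Now use $\gamma(1-2/H)\ge1-3/H$, then (5.6), and then $y_N\le\mathcal E$.

For (b), fix a level $i$ and take $y_n=z_n(O_i)+z_n(U_i)/H$. By (5.4) and (5.5), it satisfies the recursion in (5.6) with $f_n=\gamma\delta\,\mathbb E|e_{n-1}(A_i)|/H$. Markov's inequality gives
$$r_n^j\le\frac2\Delta\big(\mathbb E|e_{n-1}(A_{j^+})|+\mathbb E|e_{n-1}(A_{j^-})|\big).$$
Apply (5.6) at $i=j^+$ and $i=j^-$, and average over $\mu$.

For (c), the first claim follows from (5.4) and $z_0(R_j)\ge H/3$. If $\mathcal E\le H/6$, it gives $\prod_n(1-\alpha_n/H)\le1/2$. The sum $\langle1\rangle$ telescopes to $\frac H3\big(1-\prod_n(1-3\alpha_n/H)\big)$, which is then at least $H/6$. ∎

**Step 3: Separating the twins.** Fix a scale $w$ with $0<w\le\zeta\Delta/16$, and put
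$$\chi_n=\min\Big\{w,\ \frac{\theta_n\sigma^2}{m_nw}\Big\},\qquad h(x)=\frac{x^2}{w+|x|}.$$
The function $h$ is even, convex and increasing in $|x|$.

**Lemma 5.3.** *Condition on the history, the selected set and the targets at iteration $n$. Suppose that $B_j$ is selected, that its target has excess less than $w$, and that $v_{n-1}(A_{j^+})-v_{n-1}(A_{j^-})\ge\Delta/2$. Then*
$$\mathbb E\,h(D_n^j-D_{n-1}^j)\ge\theta_n\chi_n/4.$$

*Proof.* Drop the index $n$. Let $\phi_\pm$ and $v_\pm$ be the values of the target and of $v_{n-1}$ at $A_{j^\pm}$. Apply admissibility to the law with masses $t$ and $1-t$ at these two states:
$$\phi_-+t(\phi_+-\phi_-)\ge v_-+g(t)(v_+-v_-).$$
The excess equals $\phi_-+p(\phi_+-\phi_-)-v_--g(p)(v_+-v_-)$. It is therefore at least
$$\zeta\Delta/2-(t-p)(\phi_+-\phi_-).$$
If $\phi_+-\phi_-\le4L$, then (5.1) makes this at least $\zeta\Delta/4>w$. Hence $\phi_+-\phi_->4L$.

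Let $\hat p$ be the fraction of the batch from $B_j$ that lands at $A_{j^+}$. The increment of $D^j$ has the form $Y+\xi$, where $\xi=\theta\gamma(\phi_+-\phi_-)(\hat p-p)$ and $Y$ is independent of $\xi$. Let $\xi'$ be an independent copy of $\xi$. Convexity and evenness of $h$ give
$$\mathbb Eh(Y+\xi)\ge\mathbb Eh\big((\xi-\xi')/2\big)\ge\mathbb Eh(\xi/2)\ge\mathbb Eh(Z),\qquad Z=\theta L(\hat p-p).$$

The variable $Z$ has variance $V=\theta^2\sigma^2/m$. It is a sum of independent centered terms bounded by $u=\theta L/m$. Thus $\mathbb EZ^4\le3V^2+u^2V$, and so $\mathbb E|Z|^3\le V(2\sqrt V+u)$. By the Cauchy–Schwarz inequality,
$$\mathbb Eh(Z)\ge\frac{V^2}{wV+\mathbb E|Z|^3}\ge\frac14\min\Big\{\frac Vw,\ \sqrt V,\ \frac Vu\Big\}.$$
Each of the three terms is at least $\theta\chi$. This is immediate for $V/w$. For the second, $\sqrt V\ge\min\{V/w,w\}$. For the third, $V/u=\theta Lp(1-p)\ge\theta\zeta\Delta/16\ge\theta w$. ∎

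**Lemma 5.4.** *For every interior level $j$, we have $\langle\chi\rangle\le32w+32\langle\Gamma^j\rangle+w\langle r^j\rangle$.*

*Proof.* Drop the index $j$. Let $\psi(x)=x^2/(4w)$ for $|x|\le2w$, and $\psi(x)=|x|-w$ otherwise. Then $\psi$ is convex, $0\le\psi(x)\le|x|$ and $|\psi'|\le1$. Integrating $\psi''$ gives
$$\psi(x+y)\ge\psi(x)+\psi'(x)y+\tfrac14h(y)\,\mathbf 1\{|x|\le w\}.$$
Apply this with $x=D_{n-1}$ and $y=D_n-D_{n-1}$, and take expectations.

The twins have the same cost and the same transition law. Given the history before iteration $n$, the mean of $y$ is therefore $-\alpha_nD_{n-1}$ plus the contributions of the two excesses. So the linear term has expectation at least $-\alpha_n\Gamma_n$.

Given that $B_j$ is selected, consider the event that $|D_{n-1}|\le w$ and the hypotheses of Lemma 5.3 hold. By Markov's inequality, its probability is at least $1-\Gamma_n/w-r_n$. Since $\chi_n\le w$, the sequence $y_n=\mathbb E\psi(D_n)$ satisfies
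$$y_n\ge y_{n-1}+\alpha_nf_n,\qquad f_n=\frac{\chi_n-wr_n}{16}-2\Gamma_n .$$

The capped sequence $\min\{y_n,2w\}$ satisfies the same inequality. Indeed, if $y_{n-1}<w$, then $y_{n-1}+\alpha_nf_n\le2w$. If $y_{n-1}\ge w$, then $\Gamma_n\ge w$ and $f_n<0$, and capping cannot enlarge a decrease. Now (5.6) gives $\langle f\rangle\le2w$, which is the claim. ∎

**Step 4: Completing the proofs of Theorems 4.2 and 4.3.** Average Lemma 5.4 over $\mu$. Using Lemma 5.2, $w\le\Delta/(32H)$ and $\gamma\ge0.999$, we obtain
$$\langle\chi\rangle\le32w+33\,\mathcal E/\delta.\tag{5.7}$$
The arithmetic–geometric mean inequality gives $\theta_n\chi_n\ge\theta_nw-m_nw^3/(4\sigma^2)$. Hence
$$\langle\chi\rangle\ge w\langle1\rangle-\frac{Mw^3}{4\sigma^2}.$$
Choose $w=\min\{\zeta\Delta/16,\ \sigma\sqrt{H/(3M)}\}$. If $\mathcal E\le H/6$, then Lemma 5.2(c) gives $\langle\chi\rangle\ge wH/12$. Since $H\ge1000$, (5.7) then yields
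$$\mathcal E\ge\delta Hw/660.\tag{5.8}$$
This also holds when $\mathcal E>H/6$, because $w\le1$.

The same argument, with the same $w$, applies at every earlier iteration. Since $\mathcal E$ is linear in the mean error, (5.8) passes to $\bar Q$. By (5.3),
$$\operatorname{bias}(\bar Q)\ge c_0\delta\min\Big\{H^2\sqrt{\frac{I(t)}M},\ \sqrt{\frac Hq}\,\min\{1,\ Ht(1-t)g'(t)\}\Big\}.\tag{5.9}$$

For Theorem 4.2, choose $t$ with $I(t)\ge\kappa/2\ge1/20$. Then $t(1-t)g'(t)\ge qI(t)/K\ge1/(20KH)$, and (5.9) gives the result.

For Theorem 4.3, choose $t=\tau$. Then $q=1/H$, $\ell=J$ and $(1-\omega)\ell\le1/2$. The only levels are $0$ and $-J$, with six and four states. Part (i) follows from (5.9) and Example 3.1.

For part (ii), choose instead $w=\min\{\zeta\Delta/16,\ \sigma N^{-k/2}\}$. Then $\chi_n=w$ for all $n\le N$, so (5.8) holds again. This gives
$$\operatorname{bias}(Q_N)\ge c_0\min\{H,\ H^2/\sqrt{\tau N^k}\}.$$
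Lemma 5.2(c) also gives
$$\operatorname{bias}(Q_N)\ge\frac H3\exp\Big(-\frac{2N^{1-k}}{(1-k)H}\Big).$$
Solving these two inequalities for $N$ proves (ii). ∎

### 5.2 Upper bound

We now prove Theorem 4.4.

**Step 1: Bounding the variance of the exact target.** Fix a pair $(s,a)$ and write $P=P(\cdot|s,a)$. Let $P^*$ be a law on $\mathbb S$ with $P^*(v^*>x)=g(P(v^*>x))$ for all $x$. For every nondecreasing $f$,
$$\rho_P(f(v^*))=\mathbb E_{P^*}f(v^*).\tag{5.10}$$
With $p(x)=P(v>x)$, define
$$b(s,a)=\operatorname{Var}_{P^*}(v^*)+H,\qquad \Lambda(v)=\int\sqrt{g(p(x))\big(1-g(p(x))\big)}\,dx.$$

**Lemma 5.5.** *The exact target $\phi$ for $v$ satisfies*
$$|\phi-\rho_P(v)|\le K\operatorname{osc}v,\qquad \sqrt{\operatorname{Var}_P\phi}\le\sqrt\kappa\Big(\Lambda(v)+\frac{\operatorname{osc}v}{\sqrt H}\Big).$$
*Moreover, $\Lambda(v)\le\frac12\operatorname{osc}v$. If $\|v-v^*\|\le\sqrt H$, then*
$$\Lambda(v)+\frac{\operatorname{osc}v}{\sqrt H}\le C\sqrt{\frac{\ln H}H}\;b(s,a).\tag{5.11}$$

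*Proof.* The bounds on $|\phi-\rho_P(v)|$ and $\Lambda(v)$ are immediate. By (4.1) and Minkowski's inequality, the standard deviation of $\phi$ is at most $\int g'(p)\sqrt{p(1-p)}\,dx$. The variance bound now follows from (3.1).

Write $\sqrt{g(1-g)}=f_1-f_2$, where each $f_i$ is nondecreasing from $0$ to $1/2$. For a fixed, sufficiently low $x_0$, the functional $v\mapsto\int_{x_0}^\infty f_i(P(v>x))\,dx$ is monotone. It grows by $r/2$ when the constant $r$ is added to $v$. Hence $|\Lambda(v)-\Lambda(v^*)|\le\|v-v^*\|$.

Let $u(x)=P^*(v^*>x)$ and $\bar v=\mathbb E_{P^*}v^*$. The tail formula for the variance gives
$$\int2|x-\bar v|\,u(1-u)\,dx\le\operatorname{Var}_{P^*}(v^*).$$
The interval $|x-\bar v|\le1$ contributes at most $1$ to $\Lambda(v^*)$. The Cauchy–Schwarz inequality on $1\le|x-\bar v|\le H$ then gives
$$\Lambda(v^*)\le1+\sqrt{\operatorname{Var}_{P^*}(v^*)\ln H}.$$
Finally, $\operatorname{osc}v\le3H$, and both $\sqrt H$ and $\sqrt{\operatorname{Var}_{P^*}(v^*)}$ are at most $b(s,a)/\sqrt H$. This proves (5.11). ∎

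**Step 2: Constructing comparison tables.** Let $\Phi=4H^2-2(v^*)^2$, which takes values in $[0,4H^2]$. For every pair, $0\le v^*(s)\le c(s,a)+\gamma\bar v$. Convexity of the square gives $v^*(s)^2\le H+\gamma\bar v^2$. Therefore
$$\Phi(s)-\gamma\mathbb E_{P^*}\Phi\ge2H+2\gamma\operatorname{Var}_{P^*}(v^*)\ge b(s,a).$$

For $0\le\eta\le1/(4H)$, the vectors $V^\pm=v^*\pm\eta\Phi$ are nondecreasing functions of $v^*$. By (5.10),
$$Q^\pm:=c+\gamma\rho_P(V^\pm)=Q^*\pm\gamma\eta\,\mathbb E_{P^*}\Phi .$$
It follows that $Q^-\le Q^*\le Q^+$ and
$$Q^++\eta b\le Q^*+\eta\Phi,\qquad Q^--\eta b\ge Q^*-\eta\Phi .\tag{5.12}$$
Taking minima over actions shows that, with $r=\eta b$,
$$\mathcal T(Q^++r)\le Q^+,\qquad \mathcal T(Q^--r)\ge Q^-.\tag{5.13}$$
For a constant $r\ge0$, (5.13) also holds with the simpler tables $Q^\pm=Q^*\pm\gamma Hr$.

**Step 3: Trapping the iterates.** While exact targets are used,
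$$Q_n=(1-\theta)Q_{n-1}+\theta(\mathcal TQ_{n-1}+\xi_n),$$
where $\xi_n$ is a martingale difference. Starting from a time $n_0$, put $Z_{n_0}=0$ and $Z_n=(1-\theta)Z_{n-1}+\theta\xi_n$.

Suppose $|Z_n|\le r$ entrywise for all $n$, and let $Q^-\le Q^*\le Q^+$ satisfy (5.13). Put $d_n=(1-\theta/H)^{n-n_0}\|Q_{n_0}-Q^*\|$. The tables $Y_n=Q_n-Z_n$ satisfy
$$Y_n=(1-\theta)Y_{n-1}+\theta\,\mathcal T(Y_{n-1}+Z_{n-1}).$$
Induction gives $Q^--d_n\le Y_n\le Q^++d_n$. Hence
$$Q^--r-d_n\le Q_n\le Q^++r+d_n.\tag{5.14}$$

We use Freedman's inequality [6] in the following form. If a martingale starts at zero, has increments bounded by $R$, and has total conditional variance at most $V$, then its final absolute value is at most $\sqrt{2Vx}+2Rx/3$ with probability at least $1-2e^{-x}$.

We apply it with $x=3\iota$ to every pair and every $n\le N$, in each of two passes. The total failure probability is at most $1/N$. The assumption on $N$ makes $\kappa H^3\theta\iota$ and $K^2H\theta\iota$ smaller than any desired absolute constant. In particular, $K\theta\iota\le\sqrt{\kappa\theta\iota/H}$.

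*First pass.* Take $n_0=0$, with $\xi_n=0$ whenever the constant target is used. Lemma 5.5 gives $|Z_n|\le r:=CH\sqrt{\kappa\theta\iota}$, and $Hr\le\sqrt H/2$. By (5.14) with the simpler tables,
$$\|Q_n-Q^*\|\le\sqrt H/2+(1-\theta/H)^nH$$
as long as exact targets are used. This keeps $\|Q_n\|\le3H$, so they are always used. It also gives $\|Q_n-Q^*\|\le\sqrt H$ for $n\ge\lfloor N/2\rfloor$.

*Second pass.* Take $n_0=\lfloor N/2\rfloor$, and apply Freedman's inequality to the noise $\xi_n\mathbf 1\{\|Q_{n-1}-Q^*\|\le\sqrt H\}$. On the event of the first pass, this equals $\xi_n$. By (5.11) and $b\ge H$, we get $|Z_n|\le\eta b$ with
$$\eta=C\sqrt{\kappa\theta\iota\ln H/H}\le1/(4H).$$
Now (5.12) and (5.14) give
$$\|Q_N-Q^*\|\le4\eta H^2+\sqrt H/N\le CH^2\sqrt{\kappa\iota^3/N}.$$

It remains to bound the error on the failure event. An exact step from $\|Q\|\le3H$ ends at norm at most $3H+6\theta KH\le4H$. A step with the constant target does not increase the norm. So the failure event adds at most $5H/N$ to the expected error. ∎

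## 6 Conclusion

For each spectral risk measure of bounded spectrum other than the expectation, Algorithm 1 has worst-case complexity $\tilde\Theta(\kappa H^4/\epsilon^2)$ at large horizons and small $\epsilon$. Up to logarithms, it loses a factor $H$ against our bound for the empirical model, even when there is no action to choose. For CVaR, the power $H^5$ that results from Huang and Haskell's bound cannot be lowered by a better inner loop, another deterministic schedule, larger batches or averaging.

The lower bounds concern the expected error of the $Q$-values. They do not cover sampling along a single trajectory, or learning rates that depend on the pair or on the data. They also do not cover targets outside Definition 4.1, such as variance-reduced targets or those from a formula with a nontrivial maximizing variable.

## Appendix

**Proof of Proposition 4.5.** For a pair $(s,a)$, let $p(x)$ and $\hat p(x)$ be the true and empirical probabilities of $\{v^*>x\}$. There are fewer than $|\mathbb S|$ nontrivial events of this form. By the Chernoff bound, with probability at least $1-1/M$, the Bernoulli relative entropy $\operatorname{kl}(\hat p(x),p(x))$ is at most $3\iota/M$ for all pairs and all $x$. We work on this event.

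Let $d=\big|\int_p^{\hat p}(u(1-u))^{-1/2}du\big|$. The Bhattacharyya coefficient of the two Bernoulli laws is $\cos(d/2)$. Hence $\operatorname{kl}\ge-2\ln\cos(d/2)\ge d^2/4$, and $d^2\le12\iota/M$.

Put $y=|g(\hat p)-g(p)|$. Between $p$ and $\hat p$ we have $q(u)\le q(p)+y$, so (3.1) gives $y\le d\sqrt{\kappa(q(p)+y)}$. Thus
$$y\le d\sqrt{\kappa q(p)}+\kappa d^2 .$$

Take $\eta=C\sqrt{\kappa\iota\ln H/(HM)}$. The assumption on $M$ gives $\eta\le1/(4H)$. The vectors $V^\pm$ of Section 5.2 are then nondecreasing, $2$-Lipschitz functions of $v^*$. Integrating the last display over $x$ and using (5.11),
$$|\rho_{\hat P}(V^\pm)-\rho_P(V^\pm)|\le C\sqrt{\frac{\kappa\iota}M}\Big(\Lambda(v^*)+\frac{\operatorname{osc}v^*}{\sqrt H}\Big)+\frac{C\kappa\iota H}M\le\eta\,b(s,a).$$

By (5.12), the empirical Bellman operator therefore satisfies
$$\hat{\mathcal T}(Q^++\eta b)\le Q^++\eta b,\qquad \hat{\mathcal T}(Q^--\eta b)\ge Q^--\eta b.$$
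Its fixed point $\hat Q$ lies between these two tables, so $\|\hat Q-Q^*\|\le4\eta H^2$. The failure event adds at most $H/M$ to the expectation. Since $\ln H\le\iota$, the result follows. ∎
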